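# The Exact Exponent of Attention without Low-Dimensional Orthogonal Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li proved that, at constant precision, attention with logit spread $\kappa\ln n$ has time exponent exactly $1+\min\{\kappa,1\}$, assuming that Orthogonal Vectors (OV) is hard in dimension $O(\log n)$. This assumption, LDOV, lost its derivation from satisfiability when the Exponential Time Hypothesis was refuted. Li recovered quadratic hardness above spread $\ln n$ from CNF formulas with $N^c$ clauses for $c<2$, and proved that the underlying Merlin–Arthur construction cannot reach $c=2$.

We remove this limit. If CNF-SAT with $N^c$ clauses admits no exponential saving for some constant $c$, however large, then the exponent is $1+\min\{\kappa,1\}$ for every $\kappa>0$, already in dimension $n^{o(1)}$. The same conclusion follows from the hardness of OV in dimension $(\log n)^c$ for any $c<3$, a hypothesis implied by LDOV. At precision $n^{-\beta}$ the lower bound rises to $1+\min\{\kappa+\beta,1\}$, and under LDOV it holds in dimension $O(\log n)$. Our reductions use signed vectors whose inner products stay in $[0,1]$ through cancellation.

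## 1 Introduction

The *spread* of an attention instance is the largest difference between two logits of the same query. If the spread is $\kappa\ln n$, then about $n^\kappa$ random keys per query give the output to constant precision. The main theorem of Li [Li26, Theorem A] says that this is optimal: the time exponent is $1+\min\{\kappa,1\}$. It sharpens the bounded-entry threshold of Alman and Song [AS23] and the constant-precision bound of Haverbeck et al. [HAPM+26].

The lower bound assumes LDOV. That hypothesis was derived from SETH, which is now known to be false [Ope26, Cla26]. The hardness of CNF formulas with polynomially many clauses remains open, but it yields OV only in polylogarithmic dimension. From such formulas, [Li26, Theorem 5.3] obtains quadratic hardness at spread $(1+\theta)\ln n$ when there are $N^c$ clauses with $c<2$. By [Li26, Remark 5.4], no choice of Merlin–Arthur protocol takes that construction further. For $c\ge2$, hardness is obtained there only at polylogarithmic spread.

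We prove the exact exponent from every clause exponent $c$.

### 1.1 Results

The hypothesis $\text{CNF-SETH}_c$ says that CNF formulas with $N^c$ clauses admit no exponential saving over exhaustive search. The hypothesis $\mathrm{OV}_c$ says that OV in dimension $(\log n)^c$ has no truly subquadratic algorithm.

**Theorem A** (The exponent without LDOV; Theorems 4.2 and 5.2, Corollary 4.3)**.** *Fix $\kappa>0$ and $\varepsilon\in(0,1)$. In each of the following cases, attention with spread $\kappa\ln n$ and precision $\varepsilon$ has no $O(n^{1+\min\{\kappa,1\}-\gamma})$ algorithm for any $\gamma>0$.*

*(i) $\text{CNF-SETH}_c$ holds for some constant $c$, and the dimension is $n^\delta$ for any fixed $\delta>0$, or a suitable function $d_0(n)=n^{o(1)}$.*

*(ii) $\mathrm{OV}_c$ holds for some $c\in(1,3)$, and the dimension is*
$$d_c(n)=2^{(\log n)^{(c-1)/2}(\log\log n)^5}=n^{o(1)}.$$

Sampling and direct computation match these bounds in dimension $n^{o(1)}$. So an algorithm with time $n^{1+\min\{\kappa,1\}-\gamma}\,\mathrm{poly}(d)$, for a single $\kappa$, would give an exponential saving for CNF-SAT at every polynomial clause count.

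**Theorem B** (Every precision; Theorems 3.4, 4.2 and 5.2)**.** *Fix also $\beta\ge0$. In both cases of Theorem A, attention with spread $\kappa\ln n$ and precision $\varepsilon n^{-\beta}$ has no $O(n^{1+\min\{\kappa+\beta,1\}-\gamma})$ algorithm for any $\gamma>0$. Under LDOV the same holds in dimension $C\log n$, where $C=C(\kappa,\beta,\gamma)$.*

The case of LDOV and $\beta=0$ is the lower bound of [Li26, Theorem A]. Theorem B also gives quadratic hardness as soon as $\beta\ge1-\kappa$, where [Li26, Theorem B(i)] requires $\beta\ge O_\gamma(\log(2+1/\kappa))$.

| Hypothesis | [Li26], constant precision | This paper |
|---|---|---|
| LDOV | all $\kappa$, $d=O(\log n)$ | all $\kappa,\beta$, $d=O(\log n)$ |
| $\mathrm{OV}_c$, $1<c<2$ | $\kappa>1$, $\log d=\tilde O((\log n)^{c-1})$ (proof of Theorem 5.3) | all $\kappa,\beta$, $\log d=\tilde O((\log n)^{(c-1)/2})$ |
| $\mathrm{OV}_c$, $2\le c<3$ | no bound at spread $O(\log n)$ | as in the previous row |
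| $\text{CNF-SETH}_c$, $c\ge2$ | no bound at spread $O(\log n)$ | all $\kappa,\beta$, $d=n^{o(1)}$ |

Table 1: Lower bounds at spread $\kappa\ln n$.

The results have three limits. Without LDOV our dimension is superlogarithmic. In Theorem A(i) one constant $c$ must exclude every saving, so we do not cover the form of CNF-SETH in which $c$ depends on the saving. For $\beta>0$ and $\kappa+\beta<1$, a gap remains below the sampling exponent $1+\min\{\kappa+2\beta,1\}$.

### 1.2 What is new

Small spread requires a gap between YES and NO pairs that is comparable to the whole range of the inner products. The distributed PCP framework [ARW17, Rub18, Che18] achieves this by making each inner product an acceptance probability. We give two other constructions.

The first starts from the observation that a small linear-size set of variables meets every clause of logarithmic width in at most $\sigma\log N$ variables, for any prescribed $\sigma>0$. At this width, a Chebyshev polynomial of a killed random walk evaluates the formula with small rank. This is a polynomial form of the quantum walks of Ambainis [Amb07] and Szegedy [Sze04], and the eigenvalue estimate is of the kind used there. The initial reduction to logarithmic width is Schuler's [Sch05].

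The second starts from the arithmetization of disjointness by Aaronson and Wigderson [AW09]. We mask each field element at random and count the bits of the results. All these count vectors lie in one small Euclidean ball, while the distance of the Reed–Solomon code separates false claims from the truth. A Chebyshev polynomial then amplifies the gap.

The dummy keys, the copying of keys and the splitting into groups in Section 3 follow [HAPM+26, Li26].

**Organization.** Section 2 fixes the definitions and tools. Section 3 reduces a gap problem to attention. Sections 4 and 5 prove that this problem is hard, and Section 6 covers related work. The longer proofs are in the appendices, in numbered steps.

## 2 Preliminaries

Logarithms written $\log$ are binary, $[n]=\{1,\dots,n\}$, and $H$ is the binary entropy. Algorithms run on a word RAM and may err with probability $1/3$. We stop every algorithm at its time bound, including on inputs that violate its promise.

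### 2.1 Attention and its parameters

**Definition 2.1.** An instance of $\mathsf{ATT}(n,d,W,\varepsilon)$ has $n$ queries $q_i$, $n$ keys $k_j$ and $n$ values $v_j$, all of dimension at most $d$. The entries are rationals of $O(\log n)$ bits, and those of the values lie in $[-1,1]$. For each $i$, the logits $\langle q_i,k_j\rangle$ lie in an interval of length $W$. The task is to approximate all the outputs
$$o_i=\frac{\sum_j e^{\langle q_i,k_j\rangle}v_j}{\sum_j e^{\langle q_i,k_j\rangle}}$$
within $\varepsilon$ in every coordinate.

An instance is *simple* if its values are scalars in $\{-1,1\}$, its logits lie in $[0,W]$, and its entries have at most $10\log n$ bits. All our lower bounds hold for simple instances.

From now on $\kappa>0$, $\beta\ge0$ and $\varepsilon\in(0,1)$ are constants, and
$$\kappa^*=\min\{\kappa+\beta,1\},\qquad \mathsf{ATT}[d]=\mathsf{ATT}(n,d,\kappa\ln n,\varepsilon n^{-\beta}).$$

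### 2.2 Hypotheses

In $\mathsf{OV}_{n,D}$ we receive lists $A,B$ of $n$ vectors in $\{0,1\}^D$ and must decide whether $\langle a,b\rangle=0$ for some $a\in A$ and $b\in B$.

**Hypothesis 2.2** (LDOV)**.** For each $\gamma>0$, some integer $c$ is such that $\mathsf{OV}_{n,\lceil c\log n\rceil}$ has no $O(n^{2-\gamma})$ algorithm.

**Hypothesis 2.3** ($\mathrm{OV}_c$)**.** $\mathsf{OV}_{n,\lceil(\log n)^c\rceil}$ has no $O(n^{2-\gamma})$ algorithm for any $\gamma>0$.

**Hypothesis 2.4** ($\text{CNF-SETH}_c$; [Li26, Hypothesis 2.6])**.** CNF-SAT with $N$ variables and at most $N^c$ clauses has no $O(2^{(1-\gamma)N})$ algorithm for any $\gamma>0$.

The last two hypotheses become weaker as $c$ grows. By padding, LDOV implies $\mathrm{OV}_c$ for every $c>1$. By Williams' reduction [Wil05], $\text{CNF-SETH}_c$ implies $\mathrm{OV}_{c'}$ for every $c'>c$.

### 2.3 Imported theorems and a polynomial

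**Imported Theorem 2.5** ([Li26, Corollary 3.2])**.** *For $\kappa\le1$ and $\xi\in(0,1]$, sampling solves $\mathsf{ATT}(n,d,\kappa\ln n,\xi)$ in time $O(n^{1+\kappa}d\log(nd)/\xi^2)$.*

Together with direct computation, this solves $\mathsf{ATT}[n^{o(1)}]$ in time $n^{1+\min\{\kappa+2\beta,1\}+o(1)}$. The next result is used only for Theorem 3.4.

**Imported Theorem 2.6** ([Che18, Lemma 3.3], as stated in [Li26, Imported Theorem 2.8])**.** *Fix an integer $c\ge1$, $\zeta\in(0,1]$ and $\tau\ge4$. For large $n$, an algorithm with time $n^{1+\zeta}\mathrm{polylog}\,n$ maps an instance of $\mathsf{OV}_{n,\lceil c\log n\rceil}$ to a positive integer $T=O(\log n)$ and at most $2n^\zeta$ pairs of lists of $n$ Boolean vectors of dimension $O(\log n)$. All inner products between paired lists lie in $[0,T]$. If the instance has an orthogonal pair, one of them equals $T$. Otherwise all are at most $T/\tau$.*

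We also need a standard fact about Chebyshev polynomials.

**Lemma 2.7.** *Let $G\ge2$ be an integer, $\eta\in(0,1/2)$ and $t=\lceil\sqrt G\log(2/\eta)\rceil$. There is a polynomial $Q$ of degree $t$ with*
$$Q(1)=1,\qquad |Q|\le\eta\ \text{ on }[0,1-1/G],\qquad -\eta\le Q\le1\ \text{ on }[0,1].$$
*Its coefficients have absolute sum at most $5^t$. They are rationals of $O(t\log G)$ bits with a common denominator, computable in time $\mathrm{poly}(t)$.*

*Proof.* Let $T_t$ be the Chebyshev polynomial, $y=G/(G-1)$ and $Q(z)=T_t(yz)/T_t(y)$. We have $|T_t|\le1$ on $[0,1]$, and $T_t$ increases on $[1,\infty)$. Moreover
$$T_t(y)\ge\tfrac12\big(y+\sqrt{y^2-1}\big)^t\ge\tfrac12(1+G^{-1/2})^t\ge\tfrac12\,2^{t/\sqrt G}\ge1/\eta .$$
This gives the bounds on the values. The claims about the coefficients follow by induction from $T_{j+1}(yz)=2yzT_j(yz)-T_{j-1}(yz)$ and $y\le2$. □

## 3 From bounded gaps to attention

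**Definition 3.1.** An instance of $\mathsf{GAP}(n,\lambda,d,\eta)$ consists of vectors $u_1,\dots,u_n$ and $v_1,\dots,v_m$, where $1\le m\le n^\lambda$. They have dimension at most $d$ and rational entries of at most $5\log n$ bits, and all $\langle u_i,v_j\rangle$ lie in $[0,1]$. The answer must be YES if some inner product is at least $1-\eta$, and NO if all are at most $\eta$.

The entries may be negative and the norms may be large. Only the inner products are constrained.

**Proposition 3.2.** *For every $\lambda\in(0,\kappa^*)$ there is a rational $\eta=\eta(\kappa,\beta,\lambda)\in(0,1/2)$ such that, for large $n$, $\mathsf{GAP}(n,\lambda,d,\eta)$ reduces deterministically, in time $nd\,\mathrm{polylog}\,n$, to $O(\log n)$ simple instances of $\mathsf{ATT}[d+1]$.*

*Proof idea.* Scale the inner products $x_{ij}$ by $W\approx\kappa\ln n$. If $\lambda<\kappa$, one large inner product outweighs all the small ones, and dummy keys detect this. If $\lambda\ge\kappa$, the small ones may dominate and must be cancelled. Calls at the scales $0,W/t,\dots,W$ give $\sum_j(e^{Wx_{ij}/t}-1)^t$ as a finite difference. For $t$ a small multiple of $\log n$, this suppresses the small inner products and loses only a small power of $n$ in precision. See Appendix A. □

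**Lemma 3.3.** *Let $0<\gamma<\kappa^*/2$. There are rationals $\lambda\in(\kappa^*-\gamma/2,\kappa^*)$ and $\eta\in(0,1/2)$, depending only on $\kappa,\beta,\gamma$, with the following property. If $d\le n^{\kappa^*/4}$ and $\mathsf{ATT}[d+1]$ has an $O(n^{1+\kappa^*-\gamma})$ algorithm, then*

*(a) $\mathsf{GAP}(n,\lambda,d,\eta)$ has an $O(n^{1+\lambda-\gamma/2})$ algorithm;*

*(b) $\mathsf{GAP}(n,1,d,\eta)$ has an $O(n^{2-\gamma/2}\log n)$ algorithm.*

*Proof.* Take any rational $\lambda$ in the interval, and $\eta$ from Proposition 3.2. Answer each attention call by the coordinatewise median of $O(\log n)$ runs. This gives (a), since $\kappa^*/4<\kappa^*-\gamma<\lambda-\gamma/2$.

For (b), split the $v_j$ into $O(n^{1-\lambda})$ groups of at most $n^\lambda$ vectors. Decide each group by the majority of $O(\log n)$ runs of (a), and accept if some group is accepted. In a NO instance every group is a NO instance. In a YES instance some group is a YES instance, and the answers on the others do not matter. □

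A lower bound for one $\gamma$ implies the bound for every larger $\gamma$. So all proofs below assume $\gamma<\kappa^*/2$.

**Theorem 3.4.** *Assume LDOV. For every $\gamma>0$ there is $C=C(\kappa,\beta,\gamma)$ such that $\mathsf{ATT}[C\log n]$ has no $O(n^{1+\kappa^*-\gamma})$ algorithm.*

*Proof.* Take $\eta$ from Lemma 3.3 and $c$ from LDOV for $\gamma/8$. Apply Imported Theorem 2.6 with $\zeta=\gamma/4$ and $\tau=\max\{4,1/\eta\}$, and divide the first list of each pair by $T$. We obtain at most $2n^{\gamma/4}$ inputs to $\mathsf{GAP}(n,1,C\log n-1,\eta)$ for a constant $C$. Given the attention algorithm, $O(\log n)$ runs of Lemma 3.3(b) on each input decide OV in time $O(n^{2-\gamma/4}\log^2n)$. This contradicts the choice of $c$. □

## 4 Every clause exponent

### 4.1 Narrow formulas have bounded embeddings

**Proposition 4.1.** *For all rational $\eta\in(0,1/2)$ and all $\delta\in(0,1/2)$ there is $\sigma>0$ such that the following holds for large $L$. There is $d\le2^{\delta L}$, a vector $v(y)\in\{0,1\}^d$ for each $y\in\{0,1\}^L$, and a vector $u(F)\in\mathbb Q^d$ for each CNF $F$ on $L$ variables of width at most $\sigma\log L$, such that*
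$$\langle u(F),v(y)\rangle\in\begin{cases}[1-\eta,1]&\text{if $y$ satisfies $F$},\\ [0,\eta]&\text{otherwise.}\end{cases}$$
*Empty clauses are allowed. The entries have at most $3L$ bits. If $F$ has $\mathrm{poly}(L)$ clauses, each vector is computable in time $2^{\delta L}\mathrm{poly}(L)$.*

*Proof idea.* Keep a random set of variables of density $p$, and resample one membership at each step. Kill the walk when the set contains all variables of a clause that $y$ falsifies. A fixed clause lies in the set with probability at least $p^{\sigma\log L}\ge L^{-1/2}$. So if $y$ falsifies $F$, the killed walk has norm at most $1-L^{-3/2}$, and a polynomial of degree $O(L^{3/4})$ detects this. A walk of that length sees only about $pL$ variables, which bounds the rank. See Appendix B.1. □

### 4.2 The lower bound

**Theorem 4.2.** *Assume $\text{CNF-SETH}_c$ for some constant $c$. For all $\gamma,\delta>0$, $\mathsf{ATT}[n^\delta]$ has no $O(n^{1+\kappa^*-\gamma})$ algorithm.*

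*Proof idea.* Reduce the width to $O(\log N)$. Then choose a set $Y$ of $L\approx\alpha N$ variables that meets every clause in at most $\sigma\log L$ variables. A random set works when the constant $\alpha$ is small, because there are only polynomially many clauses. Assignments to $Y$ become keys. Each assignment to the other variables leaves a narrow formula, which becomes a query. A faster attention algorithm saves a factor $2^{\Omega(\gamma\alpha N)}$. See Appendix B.2. □

**Corollary 4.3.** *Under the same hypothesis there is a function $d_0(n)=n^{o(1)}$ such that $\mathsf{ATT}[d_0]$ has no $O(n^{1+\kappa^*-\gamma})$ algorithm for any $\gamma>0$.*

*Proof.* List all triples $(P,\gamma,\nu)$ of a program, a positive rational and an integer. Say that a triple *fails at $(n,d)$* if $n\ge\nu$ and, on some simple instance of size $n$ and dimension at most $d$, the probability that $P$ answers correctly within $n^{1+\kappa^*-\gamma}$ steps is below $2/3$.

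The $j$th triple fails at $(n,n^{1/j})$ for infinitely many $n$. Otherwise, using direct computation on finitely many sizes, it would contradict Theorem 4.2. Choose such a size $n_j>n_{j-1}$, with $n_0=0$, and put $d_0(n)=n^{1/j}$ for $n_{j-1}<n\le n_j$. Then $d_0(n)=n^{o(1)}$, and every triple fails at some $(n,d_0(n))$. An algorithm as in the statement would give, after decreasing $\gamma$, a triple that never does. □

This function $d_0$ is not explicit. For clause exponents below 3, the next section gives an explicit dimension.

## 5 Orthogonal Vectors in dimension below $\log^3 n$

**Proposition 5.1.** *Fix $c\in(1,3)$ and a rational $\eta\in(0,1/2)$. For large $n$, a randomized algorithm with time $n^{1+o(1)}$ maps an instance $(A,B)$ of $\mathsf{OV}_{n,\lceil(\log n)^c\rceil}$ to a set of $n^{o(1)}$ indices $\mu$ and vectors $u(\mu,a)$, $v(b)$ for $a\in A$, $b\in B$. The vectors have dimension at most $d_c(n)-1$ and entries of $o(\log n)$ bits. With probability at least $1-1/n$, all of the following hold for all $a\in A$ and $b\in B$:*

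*(i) $\langle u(\mu,a),v(b)\rangle\in[0,1]$ for every $\mu$;*

*(ii) if $\langle a,b\rangle=0$, then $\langle u(\mu,a),v(b)\rangle=1$ for some $\mu$;*

*(iii) if $\langle a,b\rangle\ne0$, then $\langle u(\mu,a),v(b)\rangle\le\eta$ for every $\mu$.*

*Proof idea.* We ignore powers of $\log\log n$. Arrange the coordinates in $h\approx\log n$ rows and $s\approx(\log n)^{c-1}$ columns, and encode each column by a Reed–Solomon code. At each evaluation point, mask the $s$ products of the players' symbols and count their bits. This gives an integer vector $S(a,b)$ with about $h$ coordinates, and $\mu$ is a guess for it.

If $a$ and $b$ intersect, every guess that claims orthogonality is at squared distance at least $h$ from $S(a,b)$. In the worst case squared distances could reach $hs^2$. With the masks they are at most about $hs$, for all $n^2$ pairs at once. A polynomial of degree about $\sqrt s$ therefore produces a constant gap, and $\sqrt s\ll\log n$ when $c<3$. See Appendix C. □

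**Theorem 5.2.** *Assume $\mathrm{OV}_c$ for some $c\in(1,3)$. Then $\mathsf{ATT}[d_c]$ has no $O(n^{1+\kappa^*-\gamma})$ algorithm for any $\gamma>0$.*

*Proof.* Suppose it has one. Take $\eta$ from Lemma 3.3 and apply Proposition 5.1. For each $\mu$, take the majority of $O(\log n)$ runs of Lemma 3.3(b) on the lists $(u(\mu,a))_a$ and $(v(b))_b$. Accept if some $\mu$ is accepted. This decides OV with error $O(1/n)$ in time $n^{2-\gamma/2+o(1)}$, contradicting $\mathrm{OV}_c$. □

Both constructions are consistent with the barriers in [Li26]. Remark 5.4 there concerns the Boolean instances built from a one-message Merlin–Arthur protocol, and ours are not of that form. Theorem D there bounds the norms of the vectors from below, and we claim no upper bound on the norms.

## 6 Related work and open problems

**Attention and kernels.** The closest work is [Li26], which builds on [AS23, HAPM+26, GHS+26]. The high-precision bounds of [GHS+26, Li26] recover an integer count modulo a small number. Proposition 3.2 instead combines several evaluations linearly, an approach related to that of Alman and Guan [AG24] for kernel density estimation.

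**Polynomials and embeddings.** Ahle, Pagh, Razenshteyn and Silvestri [APRS16] used Chebyshev embeddings to prove hardness of inner product search. Chen [Che18] and Chen and Wang [CWa19] brought polynomials and low-rank matrices from quantum protocols into fine-grained complexity. Sublinear approximate degree for CNFs of constant width follows from [Amb07, CE05], and Sherstov [She18] gave explicit polynomials. Enumerating the integer values of an inner product appears in [Wil18, Che18], and testing a value through a squared difference appears in [CWi19]. Alman and Williams [AW15] used concentration to restrict the range on which a polynomial must be controlled.

**Clause density.** Wu and Xu [WX26] reduce formulas of logarithmic width to $N^{1+b}$ clauses, for every $b>0$, by assigning all but a constant fraction of the variables. Their reduction requires the clause supports to satisfy a pseudorandomness condition. Theorem 4.2 also works on a constant fraction of the variables. It applies to all formulas, but does not reduce the number of clauses.

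**Open Problem 1.** Does Theorem A hold if the clause exponent may depend on the saving, or under $\mathrm{OV}_c$ for $c\ge3$? The saving in Theorem 4.2 tends to zero as $c$ grows.

**Open Problem 2.** Can the dimension in Theorem A be made polylogarithmic? Compare [Li26, Open Problem 3].

**Open Problem 3.** For $\beta>0$ and $\kappa+\beta<1$, where between $1+\kappa+\beta$ and $1+\min\{\kappa+2\beta,1\}$ is the exponent?

## References

[AG24] J. Alman and Y. Guan. Finer-grained hardness of kernel density estimation. CCC 2024.

[Amb07] A. Ambainis. Quantum walk algorithm for element distinctness. *SIAM J. Comput.* 37(1), 2007.

[APRS16] T. D. Ahle, R. Pagh, I. Razenshteyn and F. Silvestri. On the complexity of inner product similarity join. PODS 2016.

[ARW17] A. Abboud, A. Rubinstein and R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS 2017.

[AS23] J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS 2023.

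[AW09] S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory* 1(1), 2009.

[AW15] J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. FOCS 2015.

[CE05] A. M. Childs and J. M. Eisenberg. Quantum algorithms for subset finding. *Quantum Inf. Comput.* 5(7), 2005.

[Che18] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. CCC 2018; arXiv:1802.02325.

[Cla26] Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. hexagon:2610.00577v1, 2026.

[CWa19] L. Chen and R. Wang. Classical algorithms from quantum and Arthur–Merlin communication protocols. ITCS 2019.

[CWi19] L. Chen and R. Williams. An equivalence class for orthogonal vectors. SODA 2019.

[GHS+26] S. Gupta, B. Huang, B. Saha, Y. Xu and C. Ye. Subquadratic algorithms and hardness for attention with any temperature. ICLR 2026.

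[HAPM+26] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe and M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.

[Li26] X. Li. Fast attention after SETH: the exact exponent and the hypotheses behind it. hexagon:2611.00132v1, 2026.

[Ope26] OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.

[Rub18] A. Rubinstein. Hardness of approximate nearest neighbor search. STOC 2018.

[Sch05] R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *J. Algorithms* 54(1), 2005.

[She18] A. A. Sherstov. Algorithmic polynomials. STOC 2018.

[Sze04] M. Szegedy. Quantum speed-up of Markov chain based algorithms. FOCS 2004.

[Wil05] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348(2–3), 2005.

[Wil18] R. Williams. On the difference between closest, furthest, and orthogonal pairs. SODA 2018.

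[WX26] J. Wu and K. Xu. A phase transition from subexponential to near-exhaustive time in SAT. arXiv:2612.38461, 2026.

## A Proof for Section 3

In the appendices, each numbered step is followed by its proof, and the size parameter is assumed to be large.

*Proof of Proposition 3.2.* If $\kappa$ or $\beta$ is irrational, decrease it slightly to a rational, keeping $\lambda<\kappa+\beta$. This only weakens the attention oracle. Write $x_{ij}=\langle u_i,v_j\rangle$ and
$$E_i(w)=\frac1m\sum_je^{wx_{ij}}.$$
Compute an integer $W\in[\kappa\ln n-2,\kappa\ln n]$.

⟨1⟩1. There is a known $\rho\in[1/3,1]$ such that, for all rationals $w,w'\in[0,W]$ of $O(\log\log n)$ bits, we can build a simple instance $I(w,w')$ of $\mathsf{ATT}[d+1]$ with outputs
$$o_i=\frac{\rho E_i(w)-e^{w'}}{\rho E_i(w)+e^{w'}}.$$

PROOF: Let $M=\lfloor n/(2m)\rfloor$. Since $m\le n^\lambda\le n/2$, we have $n/4\le Mm\le n/2$. Use the queries $(wu_i,w')$. Use $M$ copies of each key $(v_j,0)$ with value $1$, and $n-Mm$ copies of the key $(0,1)$ with value $-1$. The logits are $wx_{ij}$ and $w'$, all in $[0,W]$. The formula holds with $\rho=Mm/(n-Mm)$.

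⟨1⟩2. The proposition holds if $\lambda<\kappa$.

PROOF: Choose a rational $\eta>0$ with $(1-4\eta)\kappa>\lambda$, and call the oracle on $I(W,2\eta W)$. In a NO instance, $\rho E_i(W)\le e^{\eta W}$ for all $i$, so every output is $-1+o(1)$. In a YES instance, some $i$ has
$$\rho E_i(W)\ge e^{(1-\eta)W}/(3n^\lambda)\ge e^{3\eta W},$$
so $o_i=1-o(1)$. The error is at most $\varepsilon<1$. We therefore accept if and only if some reported output is positive.

⟨1⟩3. The proposition holds if $\lambda\ge\kappa$.

LET: $\theta>0$ be a rational with $\theta\le\kappa/4$ and $8\theta\le\kappa+\beta-\lambda$. Then $8\theta\le\beta$. Choose a rational $\eta\in(0,1/4]$ with
$$\eta\kappa\le\theta,\qquad 2^{\eta\kappa/\theta}-1\le2^{-\beta/\theta}.$$
Put $t=\lceil\theta\log n\rceil$, $B=2^t\in[n^\theta,2n^\theta]$ and $\xi=n^{-\beta}$, so that $\xi\le1/(8B)$. By the binomial theorem,
$$\Delta_i:=\sum_{r=0}^t(-1)^{t-r}\binom trE_i(rW/t)=\frac1m\sum_j\big(e^{Wx_{ij}/t}-1\big)^t .$$

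⟨2⟩1. In a NO instance, $E_i(rW/t)\le B$ and $\Delta_i\le\xi$ for all $i,r$.

PROOF: First, $E_i(rW/t)\le e^{\eta W}\le n^{\eta\kappa}\le B$. Next, $W/t\le(\kappa/\theta)\ln2$. So each term of the last sum is at most $(2^{\eta\kappa/\theta}-1)^t\le2^{-\beta t/\theta}\le\xi$.

⟨2⟩2. In a YES instance, some $i$ has $\Delta_i\ge n^{6\theta}\xi/15$.

PROOF: All terms of the last sum are nonnegative. Take $x_{ij}\ge1-\eta$. Since $W/t\to(\kappa/\theta)\ln2\ge4\ln2$, we have $e^{Wx_{ij}/t}\ge2$, and subtracting 1 loses at most a factor 2. Hence
$$\Delta_i\ge\frac{e^{(1-\eta)W}}{Bm}\ge\frac{n^{\kappa-\theta}}{2e^2n^{\theta+\lambda}}\ge\frac{n^{6\theta}\xi}{15}.$$

⟨2⟩3. The calls $I(rW/t,0)$, for $0\le r\le t$, give numbers $\tilde z_{ir}$ of $O(\log n)$ bits within $\xi$ of $z_{ir}=1/(1+\rho E_i(rW/t))$. If all $\tilde z_{ir}\ge1/(4B)$, they give every $\Delta_i$ within $768n^{3\theta}\xi$.

PROOF: By ⟨1⟩1, $z_{ir}=(1-o_i)/2$. The oracle gives this within $\xi/2$, and we round with a further error of at most $\xi/2$. If $\tilde z_{ir}\ge1/(4B)$, then $z_{ir}\ge1/(8B)$. So $(1/\tilde z_{ir}-1)/\rho$ differs from $E_i(rW/t)$ by at most $\xi/(\rho z_{ir}\tilde z_{ir})\le96B^2\xi$. The binomial coefficients sum to $B$, and $96B^3\le768n^{3\theta}$.

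⟨2⟩4. Q.E.D.

PROOF: Let $T$ be a rational within a factor 2 of $n^{4\theta}\xi$. Accept if some $\tilde z_{ir}<1/(4B)$. Otherwise accept if and only if some estimate of a $\Delta_i$ is at least $T$.

In a NO instance, ⟨2⟩1 gives $z_{ir}\ge1/(2B)$, so the first test does not accept. By ⟨2⟩1 and ⟨2⟩3, neither does the second. In a YES instance, if the first test does not accept, the second does, by ⟨2⟩2 and ⟨2⟩3.

⟨1⟩4. Q.E.D.

PROOF: Steps ⟨1⟩2 and ⟨1⟩3 cover all cases. Each builds $O(\log n)$ instances and spends $\mathrm{polylog}\,n$ further time per query. □

## B Proofs for Section 4

### B.1 Narrow formulas have bounded embeddings

*Proof of Proposition 4.1.*

LET: $p=2^{-b}$, where the integer $b\ge3$ satisfies $H(3p)+3p\le\delta/2$, and let $\sigma=1/(2b)$. Let $Q(z)=\sum_{j=0}^tc_jz^j$ be the polynomial of Lemma 2.7 for $G=\lceil L^{3/2}\rceil$ and error $\eta/8$. Then $t=O(L^{3/4})$.

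LET: $S_0\subseteq[L]$ contain each element independently with probability $p$. Obtain $S_{j+1}$ from $S_j$ by choosing $i\in[L]$ uniformly and redrawing its membership with probability $p$. Let $P$ be the transition operator. For functions on subsets of $[L]$, expectations, inner products and norms refer to the law of $S_0$.

⟨1⟩1. $P$ is self-adjoint and positive semidefinite, and
$$\langle f,Pf\rangle\le(1-1/L)\|f\|^2+(\mathbb Ef)^2/L .$$

PROOF: The functions $\chi_J(S)=\prod_{i\in J}\frac{\mathbf 1[i\in S]-p}{\sqrt{p(1-p)}}$ form an orthonormal basis. Averaging over the membership of $i$ sends $\chi_J$ to $0$ if $i\in J$ and fixes it otherwise. So $P\chi_J=(1-|J|/L)\chi_J$. The coefficient of $f$ on $\chi_\emptyset$ is $\mathbb Ef$.

LET: for fixed $F$ and $y$, a set $S$ be *exposing* if it contains all variables of some clause falsified by $y$. Let $\Pi$ be multiplication by the indicator of the non-exposing sets, and $K=\Pi P\Pi$. Define
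$$\Phi(F,y)=\sum_{j=0}^tc_j\Pr[\text{none of }S_0,\dots,S_j\text{ is exposing}].$$

⟨1⟩2. If $y$ satisfies $F$, then $\Phi(F,y)=1$. Otherwise $|\Phi(F,y)|\le\eta/8$.

⟨2⟩1. $\Phi(F,y)=\langle\Pi\mathbf 1,Q(K)\Pi\mathbf 1\rangle$.

PROOF: By induction on $j$, $(K^j\Pi\mathbf 1)(S)$ is the probability that none of $S_0,\dots,S_j$ is exposing, given $S_0=S$.

⟨2⟩2. If $y$ falsifies $F$, then $K$ is self-adjoint with spectrum in $[0,1-1/G]$.

PROOF: A fixed falsified clause has all its variables in $S_0$ with probability at least $p^{\sigma\log L}=L^{-1/2}$. By Cauchy–Schwarz, $(\mathbb E\,\Pi f)^2\le(1-L^{-1/2})\|\Pi f\|^2$ for every $f$. Step ⟨1⟩1 then gives
$$0\le\langle f,Kf\rangle=\langle\Pi f,P\Pi f\rangle\le(1-L^{-3/2})\|f\|^2 .$$

⟨2⟩3. Q.E.D.

PROOF: If $y$ satisfies $F$, no set is exposing and $\Phi=Q(1)=1$. Otherwise $\|Q(K)\|\le\eta/8$ by ⟨2⟩2. Apply ⟨2⟩1 and $\|\Pi\mathbf 1\|\le1$.

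⟨1⟩3. Define $\Phi'$ like $\Phi$, with each event intersected with $\{|S_0|\le2pL\}$. Then $|\Phi'-\Phi|\le\eta/8$.

PROOF: By the Chernoff bound, each probability changes by at most $e^{-pL/3}$. Also $\sum_j|c_j|\le5^t=2^{o(L)}$.

⟨1⟩4. $\Phi'(F,y)=\langle u'(F),v'(y)\rangle$ in dimension at most $2^{\delta L/2}$. The vector $v'(y)$ is Boolean, and the entries of $u'(F)$ are at most $5^t$ in absolute value. Both are computable in time $2^{\delta L/2+o(L)}$.

PROOF: Index the coordinates by pairs $(R,z)$ with $R\subseteq[L]$, $|R|\le3pL$ and $z\in\{0,1\}^R$. There are at most $2^{(H(3p)+3p)L}$ of them. Put $v'(y)_{R,z}=\mathbf 1[y|_R=z]$.

If a trajectory has $|S_0|\le2pL$, its union $R=S_0\cup\dots\cup S_t$ has size at most $2pL+t\le3pL$. Whether each $S_j$ is exposing depends only on $F$ and $y|_R$. Let $u'(F)_{R,z}$ be the sum, over these trajectories with union $R$, of
$$\Pr[\text{trajectory}]\cdot\sum_{j=0}^tc_j\,\mathbf 1[\text{none of }S_0,\dots,S_j\text{ is exposing under }z].$$
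The identity and the bound on the entries follow.

To compute $u'(F)$, enumerate $S_0$, the $(2L)^t=2^{o(L)}$ sequences of steps, and $z$. All arithmetic is exact, on numbers of $\mathrm{poly}(L)$ bits.

⟨1⟩5. Q.E.D.

PROOF: Put $v(y)=(v'(y),1)$. Obtain $u(F)$ by rounding $((1-\eta)u'(F),\eta/2)$ to multiples of $2^{-L}$. Before rounding, the inner product is $\eta/2+(1-\eta)\Phi'$. By ⟨1⟩2 and ⟨1⟩3, this is within $\eta/4$ of $1-\eta/2$ if $y$ satisfies $F$, and within $\eta/4$ of $\eta/2$ otherwise. Rounding changes it by at most $2^{\delta L-L}\le\eta/4$. The numerator and denominator of each entry have $2L+o(L)$ bits in total. □

### B.2 The lower bound

*Proof of Theorem 4.2.* We may decrease $\delta$ so that $\delta\le\kappa^*/4$.

ASSUME: the attention algorithm exists. PROVE: CNF-SAT with $N$ variables and $M\le N^c$ clauses admits an exponential saving. We remove tautological clauses and repeated literals.

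LET: $\lambda,\eta$ be given by Lemma 3.3, and $\sigma$ by Proposition 4.1 for $\eta,\delta$. Choose a rational $\alpha\in(0,\lambda/5]$ with $(\sigma/2)\log(1/(2\alpha))\ge3c+1$. Put
$$k=\lceil2c\log N\rceil,\quad w=\lceil(\sigma/2)\log N\rceil,\quad L=\lfloor\alpha N\rfloor,\quad n=2^{\lceil L/\lambda\rceil}.$$
Then $M\le2^{k/2}$, $w\le\sigma\log L$ and $2^L\le n^\lambda\le2^{L+1}$. Call a formula *reduced* if it has $N'\in[N/2,N]$ variables, at most $M$ clauses, and width at most $k$.

⟨1⟩1. For a reduced formula we can find, in time $\mathrm{poly}(N)$ and with failure probability at most $2^{-3N}$, a set $Y$ of $L$ variables that meets every clause in fewer than $w$ variables.

PROOF: A uniform $L$-subset contains $w$ given variables with probability at most $(L/N')^w\le(2\alpha)^w$. So it is unsuitable with probability at most
$$M2^k(2\alpha)^w\le2N^{3c}N^{-3c-1}\le1/2 .$$
Draw and test $3N$ subsets.

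⟨1⟩2. A reduced formula $F$ can be decided in time $2^{N'-\gamma\alpha N/2}\mathrm{poly}(N)$ with error at most $2^{-2N}$.

PROOF: Find $Y$ as in ⟨1⟩1. Each assignment $x$ to the other variables leaves a CNF $F_x$ on $Y$ of width at most $\sigma\log L$. Since $N'-L\ge3N/10\ge\lceil L/\lambda\rceil$, these assignments split into $2^{N'-L}/n$ batches of size $n$.

For each batch, form the $n$ vectors $u(F_x)$ and the $2^L$ vectors $v(y)$. Their dimension is at most $2^{\delta L}\le n^{\delta\lambda}\le n^\delta-1$. By Proposition 4.1 they form an instance of $\mathsf{GAP}(n,\lambda,n^\delta-1,\eta)$. It is a YES instance if some $x$ in the batch extends to a satisfying assignment, and a NO instance otherwise.

Building the instance takes time $n^{1+\delta}\mathrm{poly}(N)$, and $\delta<\lambda-\gamma/2$. With $O(N)$ runs of Lemma 3.3(a), we decide it with error at most $2^{-3N}$. A union bound gives the claimed error. The total time is
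$$\frac{2^{N'-L}}n\,n^{1+\lambda-\gamma/2}\,\mathrm{poly}(N)\le2^{N'}n^{-\gamma/2}\,\mathrm{poly}(N)\le2^{N'-\gamma\alpha N/2}\,\mathrm{poly}(N).$$

⟨1⟩3. For a CNF $F$, let $F^\circ$ be obtained by cutting every clause longer than $k$ to its first $k$ literals. For each such clause $C$, let $F_C$ be $F$ with those $k$ literals set to false. Then $F$ is satisfiable if and only if $F^\circ$ or some $F_C$ is.

PROOF: A solution of $F^\circ$ or of an $F_C$ gives a solution of $F$. A solution of $F$ that violates $F^\circ$ falsifies the first $k$ literals of some long clause.

⟨1⟩4. Q.E.D.

PROOF: Apply ⟨1⟩3 recursively. If the current formula has at least $N/2$ unassigned variables, decide $F^\circ$ by ⟨1⟩2 and recurse on each $F_C$. Otherwise use exhaustive search.

At depth $r$ there are at most $M^r\le2^{rk/2}$ formulas, each with $N-rk$ variables. Up to factors $\mathrm{poly}(N)$, a level with $rk\le N/2$ costs at most
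$$2^{rk/2}\,2^{N-rk-\gamma\alpha N/2}\le2^{(1-\gamma\alpha/2)N}.$$
The level with $rk>N/2$ costs at most $2^{N-rk/2}\le2^{3N/4}$. There are at most $N$ levels and fewer than $2^N$ calls to ⟨1⟩2. So the algorithm has error $o(1)$ and time $O(2^{(1-\gamma\alpha/4)N})$. This contradicts $\text{CNF-SETH}_c$. □

## C Proof for Section 5

*Proof of Proposition 5.1.*

LET: $L=\lceil\log n\rceil$, $D=\lceil(\log n)^c\rceil$, $h=\lfloor L/(\log L)^3\rfloor$ and $s=\lceil D/h\rceil$. Choose a prime $q$ with $\max\{s,4h\}<q\le2\max\{s,4h\}$. Put $k=\lceil\log q\rceil=O(\log L)$ and $R=8ksL$.

LET: each vector $a$, padded with zeros, be an $h\times s$ array $(a_{ij})$. Let $\hat a_j\in\mathbb F_q[X]$ have degree below $h$ and satisfy $\hat a_j(i)=a_{ij}$ for $i\in[h]$. Define $\hat b_j$ likewise, and put $Z_{ab}=\sum_j\hat a_j\hat b_j$.

LET: the masks $r_{xj}\in\mathbb F_q$, for $x\in[4h]$ and $j\in[s]$, be independent and uniform. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$, and let $\mathrm{bit}_\ell$ be the $\ell$th binary digit, for $0\le\ell<k$. Define the integer vector $S(a,b)$ by
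$$S(a,b)_{x\ell}=\sum_{j=1}^s\mathrm{bit}_\ell\big(\hat a_j(x)\hat b_j(x)+r_{xj}\big).$$
For any integer vector $\mu$ with these coordinates, put
$$\mathrm{dec}_\mu(x)=\sum_\ell2^\ell\mu_{x\ell}-\sum_jr_{xj}\in\mathbb F_q .$$
Then $\mathrm{dec}_{S(a,b)}(x)=Z_{ab}(x)$ for all $x\in[4h]$. Finally, put $\bar S_{x\ell}=\frac sq\sum_{z\in\mathbb F_q}\mathrm{bit}_\ell(z)$.

⟨1⟩1. With probability at least $1-1/n$, $\|S(a,b)-\bar S\|_2^2\le R$ for all $a\in A$ and $b\in B$.

PROOF: Fix $a,b,\ell$. The masked products are independent and uniform. So the $4h$ variables $Y_x=S(a,b)_{x\ell}-\bar S_{x\ell}$ are independent, and each is a centered sum of $s$ independent bits. Hoeffding's inequality gives $\Pr[|Y_x|>z]\le2e^{-2z^2/s}$. Hence
$$\mathbb Ee^{Y_x^2/s}=1+\int_1^\infty\Pr[e^{Y_x^2/s}>y]\,dy\le1+\int_1^\infty2y^{-2}\,dy=3 .$$
By Markov's inequality and $h\le L$,
$$\Pr\Big[\sum_xY_x^2>8sL\Big]\le3^{4h}e^{-8L}\le(81e^{-8})^L\le n^{-5}.$$
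Take a union bound over the $n^2k$ triples $(a,b,\ell)$, and sum over $\ell$.

LET: a vector $\mu\in\{0,\dots,s\}^{4hk}$ be *admissible* if $\|\mu-\bar S\|_2^2\le R$ and $\mathrm{dec}_\mu$ agrees on $[4h]$ with a polynomial of degree at most $2h-2$ that vanishes on $[h]$. The admissible vectors are the indices.

⟨1⟩2. The admissible vectors can be listed in time $n^{o(1)}$.

PROOF: There are $(s+1)^{4hk}=2^{O(h(\log L)^2)}=2^{O(L/\log L)}$ candidates. Each is tested by interpolation in time $\mathrm{poly}(L)$.

⟨1⟩3. Put $\Gamma_\mu(a,b)=\|S(a,b)-\mu\|_2^2$. On the event of ⟨1⟩1, for all $a\in A$ and $b\in B$:

(a) $\Gamma_\mu(a,b)\le4R$ for every admissible $\mu$;

(b) if $\langle a,b\rangle=0$, then $\Gamma_\mu(a,b)=0$ for some admissible $\mu$;

(c) if $\langle a,b\rangle\ne0$, then $\Gamma_\mu(a,b)\ge2h$ for every admissible $\mu$.

PROOF: Part (a) is the triangle inequality through $\bar S$.

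For $i\in[h]$, $Z_{ab}(i)$ is the residue of $\sum_ja_{ij}b_{ij}\in\{0,\dots,s\}$. Since $q>s$, the polynomial $Z_{ab}$ vanishes on $[h]$ exactly when $\langle a,b\rangle=0$. Its degree is at most $2h-2$. So in case (b), $\mu=S(a,b)$ is admissible.

In case (c), $Z_{ab}$ differs from the polynomial of $\mu$. The two agree on at most $2h-2$ of the $4h$ points. At each other point $x$ we have $\mathrm{dec}_{S(a,b)}(x)\ne\mathrm{dec}_\mu(x)$, so the integers $S(a,b)_{x\ell}$ and $\mu_{x\ell}$ differ for some $\ell$. Each such point contributes at least 1 to $\Gamma_\mu(a,b)$.

LET: $Q$ be the polynomial of Lemma 2.7 for $G=\lceil2R/h\rceil$ and error $\eta/2$, let $t$ be its degree, and put
$$\Psi_\mu(a,b)=\frac{Q\big(1-\Gamma_\mu(a,b)/(4R)\big)+\eta/2}{1+\eta/2}.$$

⟨1⟩4. On the event of ⟨1⟩1, the numbers $\Psi_\mu(a,b)$ satisfy (i)–(iii).

PROOF: By ⟨1⟩3, the argument of $Q$ lies in $[0,1]$. It equals 1 for the index in (b), and it is at most $1-h/(2R)\le1-1/G$ in case (c). Apply Lemma 2.7.

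⟨1⟩5. $\Psi_\mu(a,b)=\langle u(\mu,a),v(b)\rangle$ for vectors of dimension $2^{O(t\log L)}$. Their entries have $O(t\log L)$ bits, and each vector is computable in time $2^{O(t\log L)}$.

PROOF: Introduce the $J=4hsq=L^{O(1)}$ indicators $y_{xjz}=\mathbf 1[\hat b_j(x)=z]$, which depend only on $b$. For fixed $a$ and fixed masks,
$$S(a,b)_{x\ell}=\sum_{j,z}\mathrm{bit}_\ell\big(\hat a_j(x)z+r_{xj}\big)\,y_{xjz}$$
is a linear form in them. So for fixed $\mu$ and $a$, $\Psi_\mu(a,b)$ is a polynomial of degree at most $2t$ in the indicators. Let $u(\mu,a)$ list its coefficients, and let $v(b)$ list the values of all monomials of degree at most $2t$. There are at most $(J+1)^{2t}$ of these.

The quadratic $4R-\Gamma_\mu$ has integer coefficients of absolute sum $L^{O(1)}$, and $R,G\le L^{O(1)}$. Direct expansion gives the bounds on time and bit length.

⟨1⟩6. Q.E.D.

PROOF: We have $s=O(L^{c-1}(\log L)^3)$, and therefore $G=O(ksL/h)=O(L^{c-1}(\log L)^7)$. Hence
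$$t\log L=O\big(L^{(c-1)/2}(\log L)^{9/2}\big).$$
This is $o(\log d_c(n))$, and it is $o(L)$ because $c<3$. So the dimension in ⟨1⟩5 is at most $d_c(n)-1$, and the entries have $o(\log n)$ bits. By ⟨1⟩2, all the vectors are computed in time $n^{1+o(1)}$. Steps ⟨1⟩1 and ⟨1⟩4 give (i)–(iii) with the stated probability. □
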